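\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\Proof}{\par\noindent\textsc{Proof-} }
\newcommand{\Fin}{\hfill$\Box$\par\medskip}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\title{Least-squares reconstruction for autonomous parabolic equations: the singularity at the initial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed formulation of M\"unch and Souza reconstructs a solution $y$ of a parabolic equation in $\Om\times(0,T)$ from an observation on $\om\times(0,T)$, without regularization. We ask how $y$ behaves near $t=0$ when the observation is smooth but not exact. We work in any dimension, with time-independent coefficients and a nonnegative potential.

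Suppose that the measurement error vanishes near $t=0$ and that the weight in the cost is constant or of the form $t^\alpha e^{\beta(x)/t}$, $\beta>0$. We prove that either the reconstruction is exact, or $\limsup_{t\to0}t\log\|y(t)\|_{L^2(\Om)}\ge\ell^2/4$, where $\ell$ is the largest distance to $\om$. The constant is attained for the one-dimensional heat equation with constant weight. The same lower bound holds for the adjoint state of the minimal norm null control of every nonzero initial datum.

For the constant weight, we also prove that observations in $H^1(0,T;L^2(\om))$ yield reconstructions in $H^s(0,T;L^2(\om))$ for all $s<1/2$. If the coefficients and $\om\Subset\Om$ are smooth, this generically fails for every $s>1/2$, even for smooth compactly supported observations.
\end{abstract}

\section{Introduction - The least-squares reconstruction near the initial time}

Let $\Om\subset\mathbb{R}^N$, $N\ge1$, be a bounded connected open set of class $C^2$, and let $\om$ be a nonempty open subset which is not dense in $\Om$. Given $T>0$, we write $Q_T:=\Om\times(0,T)$, $\Sigma_T:=\partial\Om\times(0,T)$ and $q_T:=\om\times(0,T)$. We consider the equation
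\begin{equation}\label{eq:heat}
Ly:=y_t+Ay=0\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad Ay:=-\nabla\cdot(c(x)\nabla y)+d(x)y.
\end{equation}
Throughout, the matrix $c\in C^1(\overline\Om)$ is symmetric and uniformly positive definite, and $d\in L^\infty(\Om)$ is nonnegative. Neither depends on time. The letter $A$ also denotes the Dirichlet realization in $L^2(\Om)$, with eigenvalues $0<\mu_1\le\mu_2\le\dots$ and orthonormal eigenfunctions $e_j$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Om)$, with a subscript when $\Om$ is replaced by a subset.

Let $y_{obs}\in L^2(q_T)$ be a measurement of a solution whose initial datum is unknown. M\"unch and Souza \cite{MS} recover the solution through the problem
\begin{equation}\label{LS}\tag{$LS$}
\text{minimize}\quad \frac12\|\rho_0^{-1}(y-y_{obs})\|^2_{L^2(q_T)}\quad\text{over } y\in\W.
\end{equation}
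Here $\rho_0$ is a positive weight and $\W$ is a space of solutions of \eqref{eq:heat}, complete for the norm $\|\rho_0^{-1}y\|_{L^2(q_T)}$. They characterize the minimizer, which we call the \emph{reconstruction}, by a well-posed mixed formulation with no Tikhonov parameter. A Carleman estimate then bounds it on all of $Q_T$, with a constant of order $e^{C/t}$ at time $t$.

This bound concerns the worst element of $\W$, a space whose initial data are far more singular than $L^2$ functions. It says little about the element which the method actually selects. For exact data that element is the true solution, and one may expect a smooth error, or an error committed long after $t=0$, to have a mild effect. We therefore ask:

\begin{quote}
\emph{If the observation is smooth but not exact, how singular is the reconstruction at $t=0$?}
\end{quote}

Let $\dist$ be the geodesic distance in $\Om$ for the metric $c(x)^{-1}$, and set
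\[
\ell:=\sup_{x\in\Om}\dist(x,\om)\in(0,\infty),\qquad r(y):=\limsup_{t\to0^+}\ t\log\big(1+\|y(t)\|\big).
\]
The answer has two parts.
\begin{itemize}
\item \emph{In $\Om$, the reconstruction blows up exponentially.} Let $\rho_0$ be constant or of the form $t^\alpha e^{\beta(x)/t}$, $\beta>0$. If the error vanishes near $t=0$ and changes the reconstruction at all, then $r(y)\ge\ell^2/4$. A nonzero constant offset of the sensor, however small, has the same effect (Theorem \ref{th:blowup}).
\item \emph{In $\om$, the critical regularity is half a time derivative.} Let $\rho_0\equiv1$ and $y_{obs}\in H^1(0,T;L^2(\om))$. Then $y\in H^s(0,T;L^2(\om))$ for all $s<1/2$ (Theorem \ref{th:reg}). If $c$, $d$ and $\om\Subset\Om$ are smooth, this fails for every $s>1/2$ unless $y_{obs}$ lies in a certain closed subspace, which does not contain $C_c^\infty(q_T)$ (Theorem \ref{th:sharp}).
\end{itemize}

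The closest earlier results concern the dual problem of the null control of minimal $L^2$-norm. Its oscillations near the final time were observed numerically in \cite{CGL} and examined in \cite{MuZ}; see also \cite{FMS}. Micu and Zuazua \cite{MiZ} treated the one-dimensional heat equation with a boundary control. They proved that, for a dense set of initial data, the final datum of the optimal adjoint state belongs to no Sobolev space of negative order. For distributed controls, we obtain this conclusion in every dimension and for \emph{every} nonzero datum, with an explicit exponential rate (Corollary \ref{cor:control}). Waves behave in the opposite way: with a suitable cut-off, the optimal control inherits the regularity of the data \cite{DL,EZ10}.

The number $\ell^2/4$ is known from worst-case estimates. Miller \cite{Mi} proved that it is a lower bound for the exponential rate of the cost of fast controls. Boulard, Hayat and Tr\'elat \cite{BHT} recently obtained the corresponding bound for integrated observability inequalities, in a very general setting. Upper bounds are given in \cite{EZ11,DE}. The lower bounds of \cite{Mi,BHT} rest on solutions designed to be small on $\om$. Here the solution is imposed by \eqref{LS} and cannot be designed, so we argue instead by quasi-analyticity of the Lagrange multiplier.

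The paper is organized as follows. Section \ref{sec:blowup} proves the blow-up and applies it to null controls. Section \ref{sec:reg} deals with the regularity on $q_T$, and also gives a convergence rate for Tikhonov regularization. Section \ref{sec:conclusion} contains comments and open questions. A weighted estimate needed in Section \ref{sec:reg} is proved in the Appendix.

\section{Behavior in the whole domain: exponential blow-up}\label{sec:blowup}

\subsection{The reconstruction and its multiplier}

We consider the weights
\begin{equation}\label{weights}
\rho_0\equiv1\qquad\text{or}\qquad\rho_0(x,t)=t^{\alpha}e^{\beta(x)/t},\quad\alpha\in\mathbb{R},\quad\beta\in C(\overline\Om),\quad\min_{\overline\Om}\beta>0.
\end{equation}
In the first case we put $\alpha=0$ and $\beta=0$. The Carleman weight $\rho_{c,0}$ of \cite{MS} corresponds to $\alpha=3/2$. Set $w:=\rho_0^{-2}$. This function is bounded on $Q_T$, is holomorphic in $\re t>0$, and satisfies
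\begin{equation}\label{propw}
|w(x,t)|\le|t|^{-2\alpha}\quad(\re t>0),\qquad w(x,t)\le C\,w(x,t+\tau)\quad(0<t,\tau\le T).
\end{equation}

By a \emph{solution} we mean a function $y:(0,\infty)\to L^2(\Om)$ such that $y(t+\tau)=e^{-\tau A}y(t)$ for all $t,\tau>0$. It has \emph{finite energy} if $y(t)=e^{-tA}y_0$ with $y_0\in L^2(\Om)$. We define
\[
\W:=\big\{y\text{ solution}:\ \|y\|_\W:=\|\rho_0^{-1}y\|_{L^2(q_T)}<\infty\big\}.
\]
We shall use two classical estimates.

\begin{proposition}[\cite{FI}, \cite{Da}]
Let $V\subset\Om$ be open and nonempty. There exists $C>0$ such that, for all $u\in L^2(\Om)$,
\begin{equation}\label{obs}
\|e^{-\tau A}u\|\le Ce^{C/\tau}\|e^{-tA}u\|_{L^2(V\times(0,\tau))},\qquad0<\tau\le T.
\end{equation}
Moreover, the Davies--Gaffney inequality holds:
\begin{equation}\label{DG}
\|e^{-\sigma A}(1_\om u)\|_V\le e^{-\dist(V,\om)^2/(4\sigma)}\|u\|_\om,\qquad\sigma>0.
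\end{equation}
\end{proposition}

\begin{lemma}\label{lem:W}
$\W$ is a Hilbert space and
\begin{equation}\label{upper}
\|y(t)\|\le Ce^{C/t}\|y\|_\W,\qquad y\in\W,\quad0<t\le T.
\end{equation}
For $y\in\W$, the finite energy solutions $y(\cdot+\tau)$ converge to $y$ in $\W$ as $\tau\to0^+$.
\end{lemma}
\Proof Estimate \eqref{obs} on $\om\times(t/2,t)$ gives \eqref{upper}, and completeness follows. By \eqref{propw}, the integral of $w|y(\cdot+\tau)|^2$ over $\om\times(0,\delta)$ is at most $C$ times that of $w|y|^2$ over $\om\times(0,\delta+\tau)$. It is thus small when $\delta$ and $\tau$ are small. On $[\delta,T]$ the convergence is uniform in $L^2(\Om)$. \Fin

\begin{remark}
This is the space $\W$ of \cite{MS}. There it is defined by the equation $Ly=0$ in the completion of the smooth functions vanishing on $\Sigma_T$, for a norm equivalent to $\|\rho_0^{-1}y\|_{L^2(q_T)}+\|\rho^{-1}Ly\|_{L^2(Q_T)}$. The weight $\rho$ is bounded below, and bounded above away from $t=0$. By \eqref{obs} and the energy estimate, that space is a closed subspace of ours. It contains the solutions with data in $H^1_0(\Om)$, which are dense by Lemma \ref{lem:W}. For related spaces in control theory, see \cite{WXZ}.
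\end{remark}

The solution of \eqref{LS} is therefore $y=\Pi y_{obs}$, where $\Pi$ is the orthogonal projection of $L^2(q_T;w\,dx\,dt)$ onto $\W$. We associate with it the function
\begin{equation}\label{defp}
p(t):=\int_t^Te^{-(s-t)A}\big[1_\om w\,(y_{obs}-y)\big](s)\,ds,\qquad p\in C([0,T];L^2(\Om)).
\end{equation}
In the notation of \cite{MS}, $p=\rho^{-1}\lambda$, where $\lambda$ is the Lagrange multiplier. Since $y_{obs}-y$ is orthogonal to $e^{-tA}u$ for all $u\in L^2(\Om)$, the function $p$ vanishes at \emph{both} ends of the time interval:
\begin{equation}\label{optimality}
-p_t+Ap=1_\om w\,(y_{obs}-y),\qquad p(T)=0,\qquad p(0)=0.
\end{equation}

Our first main result is the following.

\begin{theorem}\label{th:blowup}
Let $\rho_0$ be as in \eqref{weights}. Let $y_{obs}=\ybar+g$, where $\ybar$ is a finite energy solution and $g\in L^2(q_T)$. Assume that, for some $\delta\in(0,T)$,
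\[
g(\cdot,t)=g_0\quad\text{for }0<t<\delta,
\]
where $g_0\in L^2(\om)$ does not change sign (for instance, $g_0=0$). Let $y=\Pi y_{obs}$. Then either $g_0=0$ and $y=\ybar$, or
\[
r(y)\ge\frac{\ell^2}{4}.
\]
\end{theorem}
\Proof Set $z:=y-\ybar=\Pi g$ and assume that $r(y)<\ell^2/4$. Then $r(z)<\ell^2/4$, because $\ybar$ is bounded in $L^2(\Om)$. We must show that $g_0=0$ and $z=0$. Choose a ball $V\Subset\Om\setminus\overline\om$ and a number $\kappa$ such that
\[
r(z)<\kappa<D^2/4,\qquad D:=\dist(V,\om).
\]

\emph{Step 1: extension to complex times.} The solution $z$ extends holomorphically to $\re t>0$, with $\|z(t)\|=\|z(\re t)\|$. By \eqref{propw}, the function $h(t):=1_\om w(\cdot,t)(g_0-z(t))$ is holomorphic there and
\begin{equation}\label{boundh}
\|h(t)\|\le C(1+|t|)^{2|\alpha|}e^{\kappa/\re t}.
\end{equation}
Since $\|e^{-\sigma A}\|\le e^{-\mu_1\sigma}$, the function
\[
p_1(t):=\int_0^\infty e^{-\sigma A}h(t+\sigma)\,d\sigma
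\]
is holomorphic in $\re t>0$, and has polynomial growth in $\re t\ge\delta/2$. On $(0,\delta)$, the functions $p$ and $p_1$ solve the same backward equation. Hence
\begin{equation}\label{split}
p(t)=p_1(t)+e^{-(\delta-t)A}u\quad(0<t<\delta),\qquad u:=p(\delta)-p_1(\delta).
\end{equation}
We use this formula to extend $p$ to the strip $0<\re t<\delta$.

\emph{Step 2: a Gevrey bound in $V$, up to the imaginary axis.} Let $H$ be the half-disc $\{\re t>0,\ |t|<\delta/2\}$. Fix $\theta\in(0,1)$ such that $b:=D^2/4-\kappa/(1-\theta)>0$. For $t\in H$, Cauchy's inequalities on the disc of center $t+\sigma$ and radius $\theta\sigma$, together with \eqref{boundh}, give
\[
\|h^{(n)}(t+\sigma)\|\le C\,n!\,(\theta\sigma)^{-n}(1+\sigma)^{2|\alpha|}e^{\kappa/((1-\theta)\sigma)}.
\]
We use \eqref{DG} for $\sigma\le1$ and the decay of the semigroup for $\sigma\ge1$. This yields
\[
\|p_1^{(n)}(t)\|_V\le C\,n!\,\theta^{-n}\Big(1+\int_0^1\sigma^{-n}e^{-b/\sigma}\,d\sigma\Big)\le C\,n!\,\theta^{-n}\big(1+b^{-n}n!\big).
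\]
The last term of \eqref{split} is holomorphic near $\overline H$. Consequently, for some $K>0$,
\begin{equation}\label{gevrey}
\|p^{(n)}(t)\|_V\le K^{n+1}(n!)^2,\qquad t\in H,\quad n\ge0.
\end{equation}

\emph{Step 3: the multiplier vanishes in $V\times(0,\delta)$.} By \eqref{gevrey}, each derivative of $p$ has a limit $p^{(n)}(0)$ in $L^2(V)$ as $t\to0$ in $H$. Since $V\cap\om=\emptyset$, equation \eqref{optimality} gives
\[
(p^{(n+1)}(t),\phi)=(p^{(n)}(t),A\phi),\qquad\phi\in C_c^\infty(V),\quad 0<t<\delta.
\]
Starting from $p(0)=0$, we obtain $p^{(n)}(0)=0$ in $V$ for all $n$. Taylor's formula then gives $\|p(t)\|_V\le K^{n+1}n!\,|t|^n$. Taking for $n$ the integer part of $1/(eK|t|)$, we find
\[
\|p(t)\|_V\le Ce^{-1/(eK|t|)},\qquad t\in H.
\]
We now apply Watson's uniqueness argument. For $\phi\in L^2(V)$, the function $F(\zeta):=\int_Vp(1/\zeta)\phi\,dx$ is holomorphic on $\re\zeta\ge4/\delta$ and bounded there by $Ce^{-|\zeta|/(eK)}$. Thus
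\[
\int_{\mathbb{R}}\frac{\log|F(4/\delta+i\eta)|}{1+\eta^2}\,d\eta=-\infty.
\]
A bounded holomorphic function on a half-plane with this property vanishes identically \cite[Chapter III]{Ko}. Hence $p=0$ in $V$ throughout the strip.

\emph{Step 4: Liouville's theorem.} By \eqref{split}, the restrictions to $V$ of $-p_1(t)$, $\re t>0$, and of $e^{-(\delta-t)A}u$, $\re t<\delta$, glue into an entire function. It has polynomial growth and tends to $0$ as $t\to-\infty$, so it is zero. By \eqref{obs} and the injectivity of the semigroup, $u=0$. We have proved that
\begin{equation}\label{twofacts}
p_1(t)=0\ \text{ in }V\quad(t>0),\qquad p(t)=p_1(t)\ \text{ in }\Om\quad(0<t<\delta).
\end{equation}

\emph{Step 5: conclusion.} By dominated convergence, $t^{2\alpha}p_1(t)\to A^{-1}(1_\om g_0)$ in $L^2(\Om)$ as $t\to+\infty$. This limit vanishes in $V$, and $g_0$ does not change sign. The strong maximum principle gives $g_0=0$. Letting $t\to0$ in the second identity of \eqref{twofacts}, we now get
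\[
\int_0^\infty e^{-sA}\big[1_\om wz\big](s)\,ds=0.
\]
The scalar product with $z(\tau)$ gives $\int_0^\infty\!\int_\om w\,z(s)z(s+\tau)\,dx\,ds=0$. We let $\tau\to0$, using Lemma \ref{lem:W} on $(0,T)$ and the exponential decay of $z$ on $(T,\infty)$. It follows that $\|z\|_\W=0$. \Fin

For example, the blow-up occurs for every nonzero constant $g$. It also occurs for every nonzero $g\ge0$ in $C_c^\infty(q_T)$, because such a $g$ is not orthogonal to the solution $e^{-\mu_1t}e_1$, which has a strict sign. For observations of arbitrary form we obtain a generic statement.

\begin{corollary}
Let $\rho_0$ be as in \eqref{weights}. Let $E$ be a Fr\'echet space which contains $C_c^\infty(q_T)$ and is continuously embedded in $L^2(q_T)$. Then
\[
E_0:=\{y_{obs}\in E:\ r(\Pi y_{obs})<\ell^2/4\}
\]
is a meagre linear subspace of infinite codimension.
\end{corollary}
\Proof $E_0$ is a subspace, since $r(y+z)\le\max(r(y),r(z))$. By Theorem \ref{th:blowup}, $E_0\cap C_c^\infty(q_T)\subset\ker\Pi$. As $\Pi(C_c^\infty(q_T))$ is dense in $\W$, the codimension is infinite. Finally, $E_0$ is the union, over large integers $n$, of the closed sets defined by $\|\Pi y_{obs}(t)\|\le n\,e^{(\ell^2/4-1/n)/t}$ on $(0,T]$. These lie in a proper subspace and so have empty interior. \Fin

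\begin{remark}\label{rk:coef}
Write $y(t)=\sum_ja_je^{-\mu_jt}e_j$, so that $\sum_ja_je_j$ is the formal initial datum. If $|a_j|\le Ce^{s\sqrt{\mu_j}}$ with $s\ge0$, then for $0<\eps<1$,
\[
\|y(t)\|^2\le Ce^{s^2/(2(1-\eps)t)}\sum_je^{-2\eps\mu_jt}.
\]
The last sum is $O(t^{-N/2})$, so $r(y)\le s^2/4$. Therefore $r(y)\ge\ell^2/4$ implies
\[
\limsup_{j\to\infty}\ \mu_j^{-1/2}\log|a_j|\ge\ell.
\]
In particular, the reconstructed initial datum belongs to none of the spaces $D(A^k)'$, $k\ge0$.
\end{remark}

By \eqref{upper}, $r(y)$ is always finite. The next result shows that the constant $\ell^2/4$ cannot be improved in general.

\begin{proposition}
Let $A=-\Delta$ and $\rho_0\equiv1$. Assume that $N=1$ and $\om$ is an interval, or that $\Om$ is smooth and $\Om\setminus\om$ is a closed ball. Then $r(y)=\ell^2/4$ in the second alternative of Theorem \ref{th:blowup}.
\end{proposition}
\Proof In both cases the geometric control condition holds in time $2S$ for every $S>\ell$. Under that condition, Ervedoza and Zuazua \cite{EZ11} proved that, for every $\Gamma>S^2/2$, finite energy solutions satisfy
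\[
\int_0^\infty e^{-\Gamma/t}\|y(t)\|^2dt\le C\int_0^\infty\|y(t)\|_\om^2\,dt.
\]
By Lemma \ref{lem:W} and Fatou's lemma, this extends to $\W$. Since $\|y(t)\|$ is nonincreasing, integration over $((1-\eps)t,t)$ gives $r(y)\le\Gamma/(2(1-\eps))$. Hence $r(y)\le\ell^2/4$ on $\W$. \Fin

\subsection{The dual problem: null controls of minimal norm}\label{sec:control}

The following lemma provides null controls which are smooth in time and act away from $0$ and $T$.

\begin{lemma}\label{lem:smooth}
There is a linear map $u\mapsto g_u$ from $L^2(\Om)$ to $C_c^\infty((0,T);L^2(\om))$, bounded with values in $H^1(0,T;L^2(\om))$, such that every solution $z$ satisfies
\[
\iint_{q_T}g_u\,z\,dx\,dt=(z(T),u).
\]
\end{lemma}
\Proof By \eqref{obs} and the Riesz theorem, there is a bounded linear map $u\mapsto h_u\in L^2(\om\times(T/2,T))$ such that $\int(h_u,z)_\om\,dt=(z(T),u)$ whenever $z(t)=e^{-(t-T/2)A}z_0$, $z_0\in L^2(\Om)$. Extend $h_u$ by zero. For $0<\sigma<T/4$ and any solution $z$, we get
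\[
\int(h_u(t+\sigma),z(t))_\om\,dt=(z(T-\sigma),u).
\]
Fix a nonnegative $\chi\in C_c^\infty(0,T/4)$ with integral $1$. Put $k_j:=\int\chi(\sigma)e^{\sigma\mu_j}d\sigma\ge1$ and $\tilde u:=\sum_jk_j^{-1}(u,e_j)e_j$. Then $g_u(t):=\int\chi(\sigma)h_{\tilde u}(t+\sigma)\,d\sigma$ has the required properties. \Fin

Given $u_0\in L^2(\Om)$, consider the controls $f$ such that
\[
u_t+Au=1_\om f,\qquad u(0)=u_0,\qquad u(T)=0,
\]
and minimize $\iint_{q_T}\rho_0(x,T-t)^2f^2\,dx\,dt$ among them. Write $f(\cdot,T-t)=w(\cdot,t)g(\cdot,t)$. The cost becomes $\iint_{q_T}wg^2$, and by Lemma \ref{lem:W} the constraint becomes
\[
\iint_{q_T}w\,g\,z\,dx\,dt=-(z(T),u_0)\qquad\forall z\in\W.
\]
This constraint prescribes $\Pi g$. The optimal choice is therefore
\begin{equation}\label{HUM}
g=y:=-\Pi(w^{-1}g_{u_0}),
\end{equation}
and $\varphi(t):=y(T-t)$ is the optimal adjoint state.

\begin{corollary}\label{cor:control}
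Let $\rho_0$ be as in \eqref{weights}. For every nonzero $u_0\in L^2(\Om)$,
\[
\limsup_{t\to T^-}\ (T-t)\log\|\varphi(t)\|\ge\ell^2/4.
\]
In particular, $\varphi$ has no final datum in any of the spaces $D(A^k)'$.
\end{corollary}
\Proof The function $w^{-1}g_{u_0}$ belongs to $L^2(q_T)$ and vanishes near $t=0$. Moreover $y\ne0$, since $e^{-TA}u_0\ne0$. Apply Theorem \ref{th:blowup} with $\ybar=0$, and then Remark \ref{rk:coef}. \Fin

\section{Behavior in the observation set: half a derivative in time}\label{sec:reg}

In this section $\rho_0\equiv1$. We set $X:=H^1(0,T;L^2(\om))$ and $\delta_\tau y(t):=y(t+\tau)-y(t)$.

\subsection{A regularity estimate and an energy identity with defect}

If $y\in\W$ and $f\in C_c^\infty(\om)$, then $\frac{d}{dt}(y,f)=-(y,Af)_\om\in L^2(0,T)$. Hence $y(t)|_\om$ converges as $t\to0$, in the sense of distributions, to a limit denoted by $\gamma y$. When $\gamma y\in L^2(\om)$, we define
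\[
\D_\tau(y):=\frac1\tau\Big(\int_0^T\|\delta_\tau y(t)\|_\om^2\,dt+\int_0^\tau\|y(t)-\gamma y\|_\om^2\,dt\Big),\qquad\D(y):=\lim_{\tau\to0^+}\D_\tau(y),
\]
provided that the limit exists. Thus $\D_\tau$ measures the time increments of $y$, extended by the constant $\gamma y$ for $t<0$. We call $\D(y)$ the \emph{defect}. We use the same notation for functions of $X$, with $\gamma$ the value at $t=0$.

\begin{theorem}\label{th:reg}
Let $\rho_0\equiv1$, $y_{obs}\in X$, $y=\Pi y_{obs}$ and $v:=y_{obs}-y$.
\begin{enumerate}
\item We have $\gamma y\in L^2(\om)$ and
\begin{equation}\label{besov}
\|\gamma y\|_\om^2+\sup_{0<\tau<T}\D_\tau(y)\le C\|y_{obs}\|_X^2.
\end{equation}
In particular, $y\in H^s(0,T;L^2(\om))$ for all $s<1/2$.
\item The defect exists and
\begin{equation}\label{defect}
\D(y)=\|v(T)\|_\om^2-\|\gamma v\|_\om^2-2\iint_{q_T}v\,\partial_ty_{obs}\,dx\,dt.
\end{equation}
\end{enumerate}
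\end{theorem}
\Proof We test the optimality condition with a time increment, as is done for conservative systems in \cite{EZ10}. Extend $y_{obs}$ to $(0,2T)$ by reflection. Since $\delta_\tau y\in\W$, we have $\iint_{q_T}v\,\delta_\tau y=0$. Integrating the identity
\[
\|\delta_\tau v(t)\|_\om^2=\|v(t+\tau)\|_\om^2-\|v(t)\|_\om^2-2(v(t),\delta_\tau v(t))_\om
\]
over $(0,T)$, we obtain
\begin{equation}\label{increments}
\int_0^T\|\delta_\tau v\|_\om^2\,dt+\int_0^\tau\|v\|_\om^2\,dt=\int_T^{T+\tau}\|v\|_\om^2\,dt-2\iint_{q_T}v\,\delta_\tau y_{obs}\,dx\,dt.
\end{equation}
By \eqref{upper}, $\|y(t)\|\le C\|y_{obs}\|_{L^2(q_T)}$ for $t\ge T$. So the right-hand side of \eqref{increments} is at most $C\tau\|y_{obs}\|_X^2$. After division by $\tau$, it converges to $\|v(T)\|_\om^2-2\iint_{q_T}v\,\partial_ty_{obs}$.

The averages $\tau^{-1}\int_0^\tau v\,dt$ are thus bounded in $L^2(\om)$. They converge to $\gamma v$ as distributions, hence weakly in $L^2(\om)$. This gives $\|\gamma v\|_\om\le C\|y_{obs}\|_X$ and
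\begin{equation}\label{averages}
\frac1\tau\int_0^\tau\|v-\gamma v\|_\om^2\,dt=\frac1\tau\int_0^\tau\|v\|_\om^2\,dt-\|\gamma v\|_\om^2+o(1).
\end{equation}
Therefore $\D_\tau(v)\le C\|y_{obs}\|_X^2$, and $\D_\tau(v)$ converges to the right-hand side of \eqref{defect}. Finally, $\D_\tau^{1/2}$ is a seminorm and $\D_\tau(y_{obs})\le C\tau\|y_{obs}\|_X^2$. This proves \eqref{besov} and \eqref{defect}. The Sobolev regularity follows from the characterization of $H^s$ by increments. \Fin

If $y_t$ were an admissible test function, the right-hand side of \eqref{defect} would vanish. The defect measures the failure of this formal computation.

Theorem \ref{th:reg} also gives a rate at which Tikhonov regularization approaches the unregularized reconstruction, with no source condition.

\begin{corollary}
Let $\rho_0\equiv1$, $y_{obs}\in X$ and $y=\Pi y_{obs}$. Let $y_\eps$ minimize $\|z-y_{obs}\|^2_{L^2(q_T)}+\eps\|z(0)\|^2$ among finite energy solutions $z$. Then, for small $\eps>0$,
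\[
\|y_\eps-y\|_{L^2(q_T)}\le C\,|\log\eps|^{-1/2}\,\|y_{obs}\|_X.
\]
\end{corollary}
\Proof By Pythagoras' theorem, $y_\eps$ also minimizes $\|z-y\|^2_{L^2(q_T)}+\eps\|z(0)\|^2$. Compare it with $z=y(\cdot+\tau)$. By \eqref{besov} and \eqref{upper}, the minimum is at most $C(\tau+\eps e^{C/\tau})\|y_{obs}\|_X^2$. Take $\tau=2C/|\log\eps|$. \Fin

\subsection{Optimality of the exponent $1/2$}

We now assume in addition that
\begin{equation}\label{smooth}
c,d\in C^\infty(\overline\Om),\qquad\overline\om\subset\Om,\qquad\om\text{ is of class }C^\infty.
\end{equation}

\begin{theorem}\label{th:sharp}
Let $\rho_0\equiv1$ and assume \eqref{smooth}. Then
\[
X_0:=\{y_{obs}\in X:\ \D(\Pi y_{obs})=0\}
\]
is a closed subspace of $X$ which does not contain $C_c^\infty(q_T)$. If $y_{obs}\in X\setminus X_0$, then $\Pi y_{obs}\notin H^s(0,T;L^2(\om))$ for every $s>1/2$.
\end{theorem}

The proof attaches a reconstruction to each eigenfunction $e_j$. If its defect vanishes, then $\mu_j$ turns out to be an eigenvalue of a self-adjoint operator on $L^2(\om)$. By Weyl's law, that operator has too few eigenvalues for this to happen for all $j$.

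It is convenient to use the scalar product
\[
\langle y,z\rangle:=\int_0^\infty(y(t),z(t))_\om\,dt.
\]
By \eqref{upper}, it defines an equivalent norm on $\W$. Thus $\W$ is a closed subspace of $L^2(\om\times(0,\infty))$, and we denote by $\Pi_\infty$ the orthogonal projection onto it.

Let $\mathcal F$ be the linear span of the $e_j$ and of $C_c^\infty(\om)$. It is invariant under $A$. For $u\in\mathcal F$, define $Pu\in\W$ by
\begin{equation}\label{defP}
\langle Pu,z\rangle=\lim_{t\to0^+}(z(t),u)\qquad\forall z\in\W.
\end{equation}
The right-hand side is a continuous linear form on $\W$. Indeed, it equals $e^{\mu_jT}(z(T),e_j)$ if $u=e_j$, and $(z(T),u)+\int_0^T(z,Au)_\om\,dt$ if $u\in C_c^\infty(\om)$. Formally, $P$ is the inverse of the observability Gramian. The next lemma identifies $\D$ with the defect in its Riccati equation.

\begin{lemma}\label{lem:riccati}
For $u\in\mathcal F$, we have $\gamma Pu\in L^2(\om)$ and
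\[
\D(Pu)=2\langle PAu,Pu\rangle-\|\gamma Pu\|_\om^2.
\]
\end{lemma}
\Proof Let $y=Pu$. Expanding the square as for \eqref{increments} and using \eqref{defP}, we get
\[
\int_0^\infty\|\delta_\tau y\|_\om^2\,dt+\int_0^\tau\|y\|_\om^2\,dt=-2\langle Pu,\delta_\tau y\rangle=2\int_0^\tau(y(t),Au)\,dt=2\tau\langle PAu,y\rangle+o(\tau).
\]
As in the proof of Theorem \ref{th:reg}, it follows that $\gamma y\in L^2(\om)$ and that $y$ satisfies \eqref{averages}. It remains to note that $\int_T^\infty\|\delta_\tau y\|_\om^2\,dt=O(\tau^2)$. \Fin

The form $\|Af\|_\om^2$ is closed and coercive on $H_0^2(\om)$. Let $M$ be the positive square root of the associated self-adjoint operator in $L^2(\om)$. For $A=-\Delta$, the latter is the clamped plate operator. Then
\[
D(M)=H_0^2(\om),\qquad\|Mf\|_\om=\|Af\|_\om,
\]
and $C_c^\infty(\om)$ is a core for $M$. By elliptic regularity, every $f\in D(M^2)$ satisfies $M^2f=A^2f$ in $\om$ and $\|f\|_{H^4(\om)}\le C\|M^2f\|_\om$.

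\begin{lemma}\label{lem:trace}
There is a bounded self-adjoint operator $R$ on $L^2(\om)$ such that
\[
\gamma Pf=Af+Mf-Rf\qquad\forall f\in C_c^\infty(\om).
\]
\end{lemma}
\Proof Set $\phi(t):=e^{-tM}f$ and $Y_f:=A\phi-\phi'=(A+M)\phi$. Extended by zero, $\phi(t)$ belongs to $D(A)$. So every finite energy solution $z$ satisfies $\frac{d}{dt}(z,\phi)_\om=-(z,Y_f)_\om$, and hence $\langle Y_f,z\rangle=(z(0),f)$. By density, $Pf=\Pi_\infty Y_f$. Moreover,
\[
\langle Y_f,Y_f\rangle=\int_0^\infty\Big(2\|M\phi\|_\om^2-\frac{d}{dt}(A\phi,\phi)_\om\Big)dt=(Mf+Af,f)_\om.
\]
Put $Z_f:=Y_f-\Pi_\infty Y_f$. By polarization, for $f,\tilde f\in C_c^\infty(\om)$,
\[
(\gamma Pf,\tilde f)_\om=\langle Pf,P\tilde f\rangle=(Af+Mf,\tilde f)_\om-\langle Z_f,Z_{\tilde f}\rangle.
\]
It is therefore enough to prove that $\langle Z_f,Z_f\rangle\le C\|f\|_\om^2$. Equivalently, we must show that
\begin{equation}\label{goal}
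|\langle Y_f,v\rangle|\le C\|f\|_\om\,\langle v,v\rangle^{1/2}\qquad\text{for all }v\in L^2(\om\times(0,\infty))\text{ orthogonal to }\W.
\end{equation}

For such a $v$, the function $p(t):=\int_t^\infty e^{-(s-t)A}1_\om v(s)\,ds$ satisfies $p(0)=0$. Proposition \ref{prop:hardy} of the Appendix gives
\begin{equation}\label{hardyused}
\int_0^\infty t^{-3}\|p(t)\|^2_{\Om\setminus\om}\,dt\le C\langle v,v\rangle.
\end{equation}
Let $\mathcal E$ be an extension operator which is bounded from $L^2(\om)$ to $L^2(\Om)$ and from $H^2(\om)$ to $H_0^2(\Om)$. Set $Y:=\mathcal EY_f$. For $t>0$ we have
\[
LY=A^2\phi-\phi''=0\quad\text{in }\om,\qquad\|LY\|\le C\big(\|Y_f'\|_\om+\|Y_f\|_{H^2(\om)}\big)\le C\|M^2e^{-tM}f\|_\om.
\]
The function $Y$ is bounded in $L^2(\Om)$ and decays exponentially, and $p(0)=0$. We may thus integrate by parts without boundary terms:
\[
\langle Y_f,v\rangle=\int_0^\infty(Y,-p_t+Ap)\,dt=\int_0^\infty(LY,p)_{\Om\setminus\om}\,dt.
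\]
By the spectral theorem, $\int_0^\infty t^3\|M^2e^{-tM}f\|_\om^2\,dt=\frac38\|f\|_\om^2$. Now \eqref{goal} follows from \eqref{hardyused} and the Cauchy--Schwarz inequality. \Fin

\begin{proposition}\label{prop:density}
Assume \eqref{smooth}, and let $\operatorname{vol}(V):=\int_V(\det c)^{-1/2}dx$. The set of indices $j$ such that $\D(Pe_j)>0$ has lower density at least $1-\operatorname{vol}(\om)/\operatorname{vol}(\Om)>0$.
\end{proposition}
\Proof The quadratic form $u\mapsto\D(Pu)$ is nonnegative on $\mathcal F$. Its zeros thus form a subspace, and are orthogonal to all of $\mathcal F$ for the associated bilinear form. Let $e\ne0$ be such a zero, with $Ae=\mu e$, and set $\xi:=\gamma Pe$. Polarizing Lemma \ref{lem:riccati}, we get
\[
\mu\langle Pe,Pf\rangle+\langle Pe,PAf\rangle=(\xi,\gamma Pf)_\om\qquad\forall f\in C_c^\infty(\om).
\]
By \eqref{defP}, the left-hand side equals $\mu(\xi,f)_\om+(\xi,Af)_\om$. Lemma \ref{lem:trace} then gives
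\[
(\xi,(M-R)f)_\om=\mu(\xi,f)_\om\qquad\forall f\in C_c^\infty(\om).
\]
The operator $M-R$ is self-adjoint with core $C_c^\infty(\om)$, so $\xi\in\ker(M-R-\mu)$. We have $Pe\ne0$, because $\langle Pe,e^{-\mu t}e\rangle=\|e\|^2$. Hence $\|\xi\|_\om^2=2\mu\langle Pe,Pe\rangle>0$. Thus $\gamma P$ maps the zeros lying in $\ker(A-\mu)$ injectively into $\ker(M-R-\mu)$.

Let $n_\om(\mu)$ and $n_\Om(\mu)$ be the numbers of Dirichlet eigenvalues of $A$, in $\om$ and in $\Om$, which do not exceed $\mu$. Since $(Af,f)_\om\le\|Mf\|_\om\|f\|_\om$ on $H_0^2(\om)$, the min-max principle shows that $M$ has at most $n_\om(\mu)$ eigenvalues not exceeding $\mu$. Consequently,
\[
\#\{j:\ \mu_j\le\mu,\ \D(Pe_j)=0\}\le n_\om(\mu+\|R\|).
\]
By Weyl's law, $n_\om(\mu+\|R\|)/n_\Om(\mu)\to\operatorname{vol}(\om)/\operatorname{vol}(\Om)$ as $\mu\to\infty$, and $n_\Om(\mu_j)/j\to1$. \Fin

\noindent\textsc{Proof of Theorem \ref{th:sharp}-} By Theorem \ref{th:reg}, $y_{obs}\mapsto\D(\Pi y_{obs})^{1/2}$ is a continuous seminorm on $X$. So $X_0$ is a closed subspace. By Proposition \ref{prop:density}, we can choose $j$ with $\D(Pe_j)>0$. For $z\in\W$, definition \eqref{defP} gives
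\begin{equation}\label{defu}
\iint_{q_T}z\,Pe_j\,dx\,dt=(z(T),u),\qquad u:=e^{\mu_jT}e_j-\int_0^\infty e^{-sA}\big[1_\om Pe_j(T+s)\big]ds\in L^2(\Om).
\end{equation}
By Lemma \ref{lem:smooth}, $Pe_j=\Pi g_u$, so that $g_u\notin X_0$. Since $g_u$ lies in the closure of $C_c^\infty(q_T)$ in $X$, the space $X_0$ does not contain $C_c^\infty(q_T)$.

Finally, suppose that $y=\Pi y_{obs}\in H^s(0,T;L^2(\om))$ with $1/2<s<1$. Then $y$ is continuous at $t=0$ with values in $L^2(\om)$. It is also smooth in time for $t>0$, so that $\int_0^T\|\delta_\tau y\|_\om^2\,dt=O(\tau^{2s})$. Hence $\D(y)=0$ and $y_{obs}\in X_0$. \Fin

These results carry over to the control problem of Section \ref{sec:control}.

\begin{corollary}
For every $u_0\in L^2(\Om)$, the null control of minimal $L^2(q_T)$-norm belongs to $H^s(0,T;L^2(\om))$ for all $s<1/2$. Under \eqref{smooth}, and for $u_0$ outside a proper closed subspace of $L^2(\Om)$, it belongs to $H^s(0,T;L^2(\om))$ for no $s>1/2$.
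\end{corollary}
\Proof By \eqref{HUM}, the control is $-\Pi g_{u_0}$ up to time reversal. The first claim follows from Theorem \ref{th:reg}. The subspace $\{u_0:\ g_{u_0}\in X_0\}$ is closed, and does not contain the function $u$ of \eqref{defu}. \Fin

\section{Concluding remarks and perspectives}\label{sec:conclusion}

Our results do not affect the well-posedness proved in \cite{MS}, nor the Lipschitz stability at each positive time. They show that an exponential loss at $t=0$ is really incurred, already for a constant offset or a smooth positive bump in the data. They also bear on numerical analysis. An error estimate which assumes that the minimizer of \eqref{LS} has Sobolev regularity on $Q_T$ can apply to exact data, but not to generic smooth data. For $\rho_0\equiv1$ and under \eqref{smooth}, the same is true of the local assumption $y\in H^1(q_T)$.

Several questions remain open. We do not know whether the upper limit in Theorem \ref{th:blowup} is a limit. For nonconstant weights we have not determined the exact rate, nor the regularity of the renormalized variable $\rho_0^{-1}y$. Theorems \ref{th:reg} and \ref{th:sharp} do not decide whether $y\in H^{1/2}(0,T;L^2(\om))$. Lastly, the proof of Theorem \ref{th:blowup} needs bounds in a whole complex half-plane. It covers neither time-dependent potentials nor the weights $e^{\beta(x)/t^2}$ associated in \cite{MS} with the first order formulation.

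\appendix
\section{Appendix: A weighted estimate for backward solutions vanishing at the initial time}

If $p\in H^1(0,\infty;L^2(\Om))$ and $p(0)=0$, Hardy's inequality controls $t^{-1}p$ in $L^2$. We need to gain a factor $t^{-1/2}$ outside the support of the source, uniformly up to $\partial\om$. The proof is a Carleman estimate of the kind used for backward uniqueness; compare \cite{ESS}.

\begin{proposition}\label{prop:hardy}
Assume \eqref{smooth}. Let $v\in L^2(\om\times(0,\infty))$ and $p(t):=\int_t^\infty e^{-(s-t)A}1_\om v(s)\,ds$. If $p(0)=0$, then
\[
\int_0^\infty t^{-3}\|p(t)\|_{\Om\setminus\om}^2\,dt\le C\int_0^\infty\|v(t)\|_\om^2\,dt,
\]
with $C$ independent of $v$.
\end{proposition}
\Proof By maximal regularity, $p\in H^1(0,\infty;L^2(\Om))\cap L^2(0,\infty;D(A))$, with norm controlled by that of $v$. We proceed in three steps.

\medskip\noindent a) \textbf{Conjugation.} Fix $\psi_0\in C^\infty(\overline\Om)$ which is negative in $\om$, positive in $\overline\Om\setminus\overline\om$ and constant near $\partial\Om$, with $\nabla\psi_0\ne0$ on $\partial\om$. For $\eps,\sigma\in(0,1)$, set
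\[
\psi:=\eps\psi_0,\quad b:=c\nabla\psi,\quad m:=b\cdot\nabla\psi,\quad q:=\psi+m,\quad\theta(t):=\frac1{t+\sigma},\quad u:=e^{\theta\psi}p.
\]
The equation $-p_t+Ap=1_\om v$ becomes $Su+Bu=e^{\theta\psi}1_\om v$, where
\[
Su:=Au-\theta^2qu,\qquad Bu:=-u_t+\theta Gu,\qquad Gu:=2b\cdot\nabla u+(\nabla\cdot b)u.
\]

\noindent b) \textbf{The cross term.} We have $u(0)=0$, $\theta'=-\theta^2$ and $u\,Gu=\nabla\cdot(bu^2)$. Integration by parts gives
\[
2\int_0^\infty(Su,Bu)\,dt=\int_0^\infty\Big(2\theta^3\big((q+b\cdot\nabla q)u,u\big)+2\theta(Au,Gu)\Big)dt.
\]
Since $b$ vanishes near $\partial\Om$, we have $(Au,Gu)=\int_\Om c\nabla u\cdot\nabla(Gu)\,dx+(du,Gu)$. The only term containing second derivatives of $u$ is
\[
2c\nabla u\cdot(b\cdot\nabla)\nabla u=b\cdot\nabla(c\nabla u\cdot\nabla u)-\big((b\cdot\nabla)c\big)\nabla u\cdot\nabla u.
\]
One more integration by parts and Poincar\'e's inequality give $|(Au,Gu)|\le C\eps(Au,u)$. Also, $b\cdot\nabla q=m+b\cdot\nabla m$ and $|b\cdot\nabla m|\le C\eps m$. We fix $\eps$, independently of $\sigma$, so small that
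\[
2|(Au,Gu)|\le(Au,u)\qquad\text{and}\qquad b\cdot\nabla q\ge0.
\]
Now use $(Au,u)=(Su,u)+\theta^2(qu,u)$, and $e^{\theta\psi}\le1$ in $\om$. We obtain
\begin{equation}\label{carleman}
\begin{aligned}
\int_0^\infty\|v\|_\om^2\,dt&\ge\int_0^\infty\Big(\|Su\|^2-\theta(Su,u)+\theta^3(qu,u)\Big)dt\\
&\ge\int_0^\infty\!\!\int_\Om\Big(\theta^3q-\frac{\theta^2}{4}\Big)u^2\,dx\,dt.
\end{aligned}
\end{equation}

\noindent c) \textbf{Absorption.} The function $q$ is positive on the compact set $\{\psi\ge0\}$. So there is $\eta>0$ such that $q\ge\eta$ on $\{\psi\ge-\eta\}$. Where $\psi\ge-\eta$ and $\theta\ge1/\eta$, the last integrand in \eqref{carleman} is at least $\eta\theta^3u^2/2$. Everywhere else, $(\theta^3+\theta^2)u^2\le Cp^2$. Hence
\[
\int_0^\infty\theta^3\|u\|^2dt\le C\int_0^\infty\big(\|v\|_\om^2+\|p\|^2\big)dt\le C\int_0^\infty\|v\|_\om^2\,dt,
\]
with $C$ independent of $\sigma$. Since $|p|\le|u|$ in $\Om\setminus\om$, the result follows by letting $\sigma\to0$. \Fin

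\begin{thebibliography}{99}

\bibitem{BHT} V.~Boulard, A.~Hayat and E.~Tr\'elat, \emph{Optimal geometric barriers for weighted observability of heat semigroups on metric measure spaces}, arXiv:2607.13279 (2026).

\bibitem{CGL} C.~Carthel, R.~Glowinski and J.-L.~Lions, \emph{On exact and approximate boundary controllabilities for the heat equation: a numerical approach}, J. Optim. Theory Appl., 82 (1994), pp.~429--484.

\bibitem{DE} J.~Dard\'e and S.~Ervedoza, \emph{On the reachable set for the one-dimensional heat equation}, SIAM J. Control Optim., 56 (2018), pp.~1692--1715.

\bibitem{Da} E.~B.~Davies, \emph{Heat kernel bounds, conservation of probability and the Feller property}, J. Anal. Math., 58 (1992), pp.~99--119.

\bibitem{DL} B.~Dehman and G.~Lebeau, \emph{Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time}, SIAM J. Control Optim., 48 (2009), pp.~521--550.

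\bibitem{EZ10} S.~Ervedoza and E.~Zuazua, \emph{A systematic method for building smooth controls for smooth data}, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), pp.~1375--1401.

\bibitem{EZ11} S.~Ervedoza and E.~Zuazua, \emph{Sharp observability estimates for heat equations}, Arch. Ration. Mech. Anal., 202 (2011), pp.~975--1017.

\bibitem{ESS} L.~Escauriaza, G.~Seregin and V.~\v{S}ver\'ak, \emph{Backward uniqueness for parabolic equations}, Arch. Ration. Mech. Anal., 169 (2003), pp.~147--157.

\bibitem{FMS} E.~Fern\'andez-Cara, R.~Morales and D.~A.~Souza, \emph{Numerical null controllability of parabolic PDEs using Lagrangian methods}, arXiv:2411.14031 (2024).

\bibitem{FI} A.~V.~Fursikov and O.~Yu.~Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Ko} P.~Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.

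\bibitem{MiZ} S.~Micu and E.~Zuazua, \emph{Regularity issues for the null-controllability of the linear 1-d heat equation}, Systems Control Lett., 60 (2011), pp.~406--413.

\bibitem{Mi} L.~Miller, \emph{Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time}, J. Differential Equations, 204 (2004), pp.~202--226.

\bibitem{MS} A.~M\"unch and D.~A.~Souza, \emph{Inverse problems for linear parabolic equations using mixed formulations - Part 1: Theoretical analysis}, arXiv preprint (August 2015).

\bibitem{MuZ} A.~M\"unch and E.~Zuazua, \emph{Numerical approximation of null controls for the heat equation: ill-posedness and remedies}, Inverse Problems, 26 (2010), 085018.

\bibitem{WXZ} G.~Wang, Y.~Xu and Y.~Zhang, \emph{Attainable subspaces and the bang-bang property of time optimal controls for heat equations}, arXiv:1404.5096 (2014).

\end{thebibliography}

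\end{document}
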